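# Learning a family of pension strategies at a preference-free rate when risk can be insured

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a stochastic gradient method that trains one model on a family of pension problems, with a step size and an error bound that involve no constant of the utility functions. Consumption is bounded, and each investor maximises the expectation of a continuous, concave, non-decreasing function of the consumption path. Either the market is complete, or unhedged risk can be sold at its expected shortfall. Suppose that a linear model with normalised features contains the optimal strategies at a parameter of norm $R$. Then, for large $K$, the average error in money after $K$ scenarios is of order $(\Lambda R^2/K)^{1/3}$ up to a logarithm, where $\Lambda$ depends only on the market and on how it is sampled. Apart from the logarithm, no method has a better worst-case rate. Our main tool is an adapted top-up of consumption, which caps the loss function at negligible cost. Without the top-up, or without insurance, the number of scenarios required can be exponential in the risk aversion.

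## Introduction

Expected utility places no limit on how much an investor may fear a rare event, whereas a simulation contains only events that are not too rare. Any method that learns investment strategies from simulated scenarios must reconcile these two facts. The tension is greatest when one model has to serve investors with very different attitudes to risk.

Armstrong, Buescu, Dalby and Hobbs [1] meet this problem while building a tool for pension design. They train a single network on a family of Exponential Kihlstrom–Mirman preferences [2, 3], and find that a few members of the family dominate the training. Their remedy is to divide each loss by a learned scale. The resulting guarantee, Theorem 2.3 of [1], depends on the smoothness of the loss, the variance of its gradient and the extreme values of the scale. The smoothness constant alone can grow exponentially with the risk aversion $\alpha$, and they report a loss of accuracy when $\alpha$ is large.

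There is good reason to suspect that this cannot be repaired. For Markov decision processes with exponential utility, every learning algorithm needs a number of samples that is exponential in the risk parameter [4, 5]; see also [6].

Our main contribution is to show that the obstruction disappears when risk can be insured. An investor who can buy cover for a rare event does not need to know how rare it is. They only need to know that the cover is cheap. We turn this observation into a forward algorithm that uses one scenario per step. Its error bound (Theorem 2.3) contains no risk aversion, Lipschitz constant, gradient variance or scale of any utility function. It holds for all continuous, concave, non-decreasing utilities of bounded consumption paths, Markovian or not, and for investors arriving in any order. It requires a complete market, or a market in which the unhedged part of a pension can be sold at its expected shortfall.

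The method has three ingredients. First, we minimise cost plus loss, so that the error is an amount of wasted money, in the spirit of Dybvig [7]. Second, we top up consumption when the accumulated loss becomes large. We prove that this allows the loss to be capped, in money terms, at a level that is logarithmic in the accuracy (Theorem 2.1). Third, we replace the capped loss by a convex surrogate whose large gradients cancel in the convergence proof.

The guarantee has limits. It bounds the average error along the sequence of investors. It is useful for models that are linear in their parameters, or close to their linearisations, and it assumes that one parameter value of norm $R$ nearly solves the whole family. These are our counterparts of the convexity and the common minimiser used in [1]. For general networks we prove only a statistical bound, in complete markets (Proposition 2.5). We report no numerical experiments.

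One might worry that the risk aversion has merely been moved into $R$. Theorem 3.1 excludes this for the family of [1], in a class of complete markets that includes the Black–Scholes model. At each accuracy, one explicit model fits every $\alpha>0$ and every adequacy level at once. That model is a look-up table, and its size is exponential in the horizon.

Our second contribution is to show that the bound is sharp. Up to a logarithm, no algorithm improves on the worst-case rate $(\Lambda R^2/K)^{1/3}$ (Theorem 4.1). We also show by example that the exponential dependence on $\alpha$ returns if either the insurance or the top-up is removed (Proposition 4.2). In particular, rescaling the loss cannot by itself give our guarantee.

Several of our tools come from elsewhere. The exponential form of the top-up is that of the randomised ski-rental rule [8], and the trade-off between the cap and its cost resembles the one for ski rental with predictions [9]. The surrogate is a one-sided Pasch–Hausdorff envelope [10]. The convergence proof combines online gradient descent [11] with a margin argument of the kind used for the perceptron [12]. Our cost formula extends that of Rockafellar and Uryasev [13], and learning capital and hedge together is the approach of deep hedging [14].

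Normalisation methods such as [15, 16] balance tasks against one another, but leave the tails within each task unchanged. Finite-sample results for risk-averse optimisation include [17, 18, 19], and the bias of empirical entropic risk is studied in [20]. These guarantees involve Lipschitz, moment or curvature conditions on the utility. In [21], a penalised multistage packing problem is solved by stochastic gradients and feasibility is restored online, using nested simulation. We know of no earlier learning rate that is uniform over concave preferences.

Section 1 sets out the problem. Section 2 describes the algorithm and its convergence. Section 3 treats the family of [1], and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the appendices.

## 1. The Pension Problem and its Cost

### 1.1 Plans and Preferences

The market is described by a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t=1}^T,\mathbb P)$. All maps below are assumed measurable. As in [1], consumption lies between two positive constants $\underline C<\bar C$, and we rescale this interval to $[0,1]$. A *plan* is an adapted process $C$ with values in $[0,1]^T$. We write $\mathbf 1=(1,\dots,1)$, and minima of vectors are taken coordinatewise.

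An investor maximises $\mathbb E\,U(C)$, where $U:[0,1]^T\to\mathbb R$ is continuous, concave and non-decreasing. Mortality that is independent of the market is averaged into $U$. For example, the preferences of [1] are

$$
U(c)=-\sum_{t=1}^T\bar p_t\exp\Big(-\alpha\sum_{j\le t}u(c_j)\Big),\qquad
u(c)=\frac{(\underline C+c(\bar C-\underline C))^\rho-a^\rho}{\rho}. \tag{1}
$$

Here $\bar p_t$ is the probability of death in year $t$, with $\bar p_T>0$. The parameters $\alpha>0$, $\rho<0$ and $a>0$ measure risk aversion, satiation and adequacy.

**Definition 1.1 (Loss).** A *loss* is a continuous, convex, non-increasing function $\ell:[0,1]^T\to[0,\infty)$ with $\ell(\mathbf 1)=0$.

Each utility $U$ and each scale $\nu>0$ give a loss $\ell=\nu\,(U(\mathbf 1)-U)$. A *family* is any collection $(\ell_\theta)_{\theta\in\Theta}$ of losses. We assume no bound on their sizes or slopes.

### 1.2 The Cost of a Plan

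The discounted payments under a plan are

$$
Z(C)=\sum_{t=1}^T w_tC_t,\qquad w_t\ge0,\quad \sum_{t=1}^T w_t\le 1,
$$

where $w$ is adapted. In an infinite tontine, $w_t$ is proportional to the discount factor times the survival probability. The bound on $\sum_t w_t$ fixes the unit of money.

Let $\xi$ be a strictly positive martingale with $\Xi:=\mathbb E\,\xi_T\ge1$. Let $\mathcal G$ be a convex set of discounted trading gains, containing $0$, with $\mathbb E[\xi_T|G|]<\infty$ for $G\in\mathcal G$. A *strategy* $(C,v,G)$ consists of a plan, an initial capital $v\in\mathbb R$ and a gain $G\in\mathcal G$. Any shortfall is insured, and the total cost is

$$
\operatorname{cost}(C,v,G)=v+\mathbb E\big[\xi_T\,(Z(C)-v-G)^+\big]. \tag{2}
$$

We assume that no strategy has negative cost. There are two cases of interest.

*Complete markets.* Let $\xi$ be the density process of the pricing measure $\mathbb Q$, so that $\Xi=1$, and let $\mathcal G=\{0\}$. Then (2) is minimised at $v=0$, where it is the arbitrage price $\mathbb E^{\mathbb Q}Z(C)$. We identify strategies with plans in this case. Replicating a plan is a separate, linear problem in which preferences play no part. This covers the decumulation problem of [1] with continuous trading. It also covers accumulation, provided that future contributions may be counted at their present value.

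*Expected shortfall.* Let $\xi$ be a constant $\Lambda\ge1$. The minimum of (2) over $v$ is then the expected shortfall of $Z(C)-G$ at tail probability $1/\Lambda$ [13]. The market may be incomplete, and our algorithm learns the hedge $G$ along with the plan. Self-financing strategies, for which $Z(C)\le v+G$, remain available at cost $v$.

### 1.3 Measuring Error in Money

For a loss $\ell$, define

$$
J_\ell(C,v,G)=\operatorname{cost}(C,v,G)+\mathbb E\,\ell(C),\qquad J^*_\ell=\inf J_\ell,
$$

where the infimum is over all strategies. The strategy $(\mathbf 1,1,0)$ shows that $0\le J_\ell^*\le1$. The *regret* of a strategy is $J_\ell-J^*_\ell$.

Regret bounds wasted money. Suppose that a strategy has cost $b$ and regret $r$. A rival that is at least as good has no larger expected loss, and its value of $J_\ell$ is at least $J_\ell^*$. It therefore costs at least $b-r$. In other words, the investor strictly prefers our strategy to everything that costs less than $b-r$.

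The scale $\nu$ is the reciprocal of the Lagrange multiplier of the budget, so it determines how much the investor spends. We show how to meet a given budget in Section 2.4.

## 2. Capping the Loss Function

### 2.1 Motivation for the Cap

A scenario can have an enormous loss, but preventing further loss is never expensive. Paying the maximal pension from any date onwards takes at most one unit of money. The difficulty is that we must decide when to do this without seeing the future, and that doing it too readily wastes money.

Fix an accuracy $0<\varepsilon\le1/3$, and set

$$
B=\log(\Xi/\varepsilon),\qquad \xi^*=\max_t\xi_t .
$$

Given a plan $A$, let $A^{(t)}=(A_1,\dots,A_t,1,\dots,1)$, so that $A^{(0)}=\mathbf 1$. The number $\ell(A^{(t)})$ is the loss that can no longer be avoided after date $t$. We convert its increments into money and accumulate them:

$$
H_t=\sum_{j\le t}\frac{\ell(A^{(j)})-\ell(A^{(j-1)})}{\xi_j},\qquad \beta_t=\min\{1,e^{H_t-B}\}.
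$$

Both processes are adapted and non-decreasing. The *top-up* of $A$ is the plan

$$
\hat A_t=A_t+\beta_t\,(1-A_t). \tag{3}
$$

It is computed in one forward pass, with no conditional expectations.

**Theorem 2.1 (Capping the Loss).** *For every loss $\ell$ and every strategy $(A,v,G)$,*

$$
J_\ell(\hat A,v,G)\le \operatorname{cost}(A,v,G)+\mathbb E\big[\xi_T\,(H_T\wedge B)\big]+\varepsilon, \tag{4}
$$

*and*

$$
\mathbb E\big[\xi_T\,(H_T\wedge B)\big]\le\mathbb E\min\{\ell(A),\,B\xi^*\}. \tag{5}
$$

The proof is given in Appendix A.

The left-hand side of (4) contains the true, uncapped loss of $\hat A$ and the full cost of the top-up. We may therefore train as if the loss were capped at $B\xi^*$, at a charge of $\varepsilon$.

### 2.2 A Convex Surrogate

Scenarios that are expensive to insure must be seen in training. A *sampler with constant $\Lambda$* is a probability measure $\mathbb M$ whose density $m=\mathrm d\mathbb M/\mathrm d\mathbb P$ satisfies

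$$
\xi^*\le\Lambda m. \tag{6}
$$

Taking expectations shows that $\Lambda\ge\Xi$. Under expected shortfall we take $\mathbb M=\mathbb P$, and the two uses of $\Lambda$ agree.

In a complete market we may simulate under $\mathbb Q$ up to a uniformly chosen date, and under $\mathbb P$ afterwards. We call this the *mixed sampler*. It has $m=T^{-1}\sum_t\xi_t$ and $\Lambda=T$. The smallest possible constant is $\mathbb E\,\xi^*$. In a Black–Scholes market with annual Sharpe ratio $\vartheta$, Doob's $L\log L$ inequality bounds it by $3+\vartheta^2T$.

The capped loss is not convex. We therefore put $L=\Lambda B/\varepsilon$ and define, for $c\in\mathbb R^T$,

$$
\varphi(c)=\min\Big\{\frac{\ell((c+\lambda\mathbf 1)\wedge\mathbf 1)}{m}+L\lambda\ :\ \lambda\ge0,\ c+\lambda\mathbf 1\ge0\Big\}. \tag{7}
$$

Evaluating $\varphi$ is a one-dimensional convex minimisation. Our training loss in a given scenario is

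$$
f(c,v,G)=v+\frac{\xi_T}{m}\Big(\sum_t w_tc_t^+-v-G\Big)^++\varphi(c). \tag{8}
$$

The shift $\lambda$ in (7) looks into the future, so it is used only in training. Theorem 2.1 converts it into payments that can actually be made.

### 2.3 Convergence of the Capped Stochastic Gradient Descent Algorithm

Let $X$ be a closed convex subset of a Euclidean space, with $0\in X$. A *model* assigns to each $\theta\in\Theta$ and $x\in X$ a triple $z_\theta(x)=(c,v,G)$. Here $c$ is an adapted $\mathbb R^T$-valued process, $v$ is a number and $G\in\mathcal G$. The triple is differentiable in $x$, and is normalised so that

$$
\|\nabla c_t\|\le1,\qquad \|\nabla v\|\le 1,\qquad \mathbb E\big[\xi_T\|\nabla G\|^2\big]\le\Xi. \tag{9}
$$

**Definition 2.2 (Fit).** The model *fits the family with constants* $(R,\delta,\eta)$ if there is $x^\circ\in X$, with $\|x^\circ\|\le R$, such that the following holds. For $\theta\in\Theta$ and $x\in X$, write

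$$
(c^\circ,v^\circ,G^\circ)=z_\theta(x)+\mathrm Dz_\theta(x)\,(x^\circ-x).
$$

Then, for every such $\theta$ and $x$, there is a plan $C^\circ$ with

$$
\mathbb E^{\mathbb M}\max_t|c^\circ_t-C^\circ_t|\le\delta,\qquad J_{\ell_\theta}(C^\circ,v^\circ,G^\circ)\le J^*_{\ell_\theta}+\eta .
$$

If the model is affine in $x$, then $(c^\circ,v^\circ,G^\circ)$ is just its output at $x^\circ$. A recurrent network in which only the last layer is trained is of this kind. For other models, $\delta$ and $\eta$ include the linearisation error, which can be small for wide networks [22].

The consumption $c^\circ$ need only be close to a good plan in mean. It may itself have disastrous expected utility.

**Algorithm 1 (Capped Training Procedure).** Set $\gamma=\varepsilon/(2L)$, $x=0$ and $s=0$. For $k=1,\dots,K$:

1. Receive $\theta_k$. Let $(c,v,G)=z_{\theta_k}(x)+s\,(\mathbf 1,1,0)$.
2. Put $A_t=(c_t+\varepsilon)^+\wedge1$. Offer the strategy $(\hat A,\,v+\varepsilon,\,G)$, where the top-up uses $\ell_{\theta_k}$.
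3. Draw a fresh scenario from $\mathbb M$. Use the chain rule to compute a subgradient $g$ of (8) with respect to $(x,s)$.
4. Replace $(x,s)$ by the projection of $(x,s)-\gamma g$ onto $X\times\mathbb R$.

The extra parameter $s$ buys a level annuity. The index $\theta_k$ may depend on the past and on further randomness, but not on the scenario drawn in step 3.

**Theorem 2.3 (Preference-Free Convergence).** *Let $\mathbb M$ be a sampler with constant $\Lambda$. Suppose that a model satisfying (9) fits a family of losses with constants $(R,\delta,\eta)$. Let $r_k$ be the regret, for $\ell_{\theta_k}$, of the strategy offered at step $k$ of Algorithm 1. Then, for all $K\ge1$,*

$$
\frac1K\sum_{k=1}^K\mathbb E\,r_k\ \le\ \eta+3\varepsilon+13\,\Xi\varepsilon^2+\frac{2\Lambda B\delta}{\varepsilon}+\frac{\Lambda B(R^2+1)}{\varepsilon^2K}. \tag{10}
$$

*Suppose further that the model is affine and that the $\theta_k$ are independent draws from one distribution. Then the same bound holds for the expected regret, at a fresh $\theta$, of the strategy built from the averaged parameters.*

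The proof is given in Appendix B.

Take $\delta=\eta=0$, $R\ge1$ and $\varepsilon=(\Lambda R^2/K)^{1/3}$. Once $K$ is large enough that $\varepsilon\le1/(3\Xi)$, the right-hand side of (10) is at most

$$
\big(8+2\log(\Xi/\varepsilon)\big)\Big(\frac{\Lambda R^2}{K}\Big)^{1/3}. \tag{11}
$$

The preferences enter (10) only through the ability of the model to represent good strategies. The horizon and the dimension of the market enter only through this and through the market constants $\Lambda$ and $\Xi$. One step size serves the whole family, and no auxiliary network is needed.

### 2.4 Meeting a Given Budget

A member of a scheme arrives with a loss $\ell$ and a budget $b\ge0$, and we must find the scale. Consider scales $\nu_j=\nu_0(1+\varepsilon)^j$ for $0\le j\le n$, where $n\geq 1$. We call them a *ladder* for $(\ell,b)$ if three conditions hold:

- every $\nu_j\ell$ belongs to the family;
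- $\nu_0\,\ell(0)\le\varepsilon$;
- we are given a strategy, of known cost at least $b$, whose regret for $\nu_n\ell$ is at most $\varepsilon$.

**Corollary 2.4 (Given Budgets).** *Assume the hypotheses of Theorem 2.3, and suppose that costs can be evaluated to within $\varepsilon$. Let members $(\ell_k,b_k)$ arrive in any order, each with a ladder of length at most $n$. Using at most $\lceil\log_2n\rceil$ cost evaluations and one gradient step per member, we can offer member $k$ a strategy that costs at most $b_k+\varepsilon$ and is strictly preferred to every strategy costing less than $b_k-d_k$. Here $d_k\ge0$, and $K^{-1}\sum_k\mathbb E\,d_k$ is at most the right-hand side of (10) plus $3\varepsilon$.*

The proof is given in Appendix C.

We also show there that, for the preferences (1) in a complete market with $\mathbb E\,\xi_T^2<\infty$, the maximal pension can serve as the top of the ladder for any budget up to its price. The number of cost evaluations then grows only like $\log\alpha$.

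### 2.5 General Networks and Non-Concave Preferences

The proof of Theorem 2.1 uses convexity only to average over a lottery. Draw an independent uniform variable on $[0,1]$, follow $A$ until the first date at which $\beta_t$ is at least this variable, and pay $1$ from that date. We call this the *randomised top-up*. It gives a bound for any architecture, and for preferences with features such as loss aversion.

**Proposition 2.5.** *Let the market be complete. Let each $\ell_\theta$ be non-increasing with $\ell_\theta(\mathbf 1)=0$, but not necessarily convex or continuous. Let $\mathcal N$ be a finite set of networks, each of which assigns a plan $A$ to every $\theta$. Draw $K$ independent pairs $(\theta,\omega)$ from $\mathcal D\otimes\mathbb Q$, where $\mathcal D$ is any distribution on $\Theta$. Choose the network that minimises the sample mean of $Z(A)+H_T\wedge B$.*

*With probability at least $1-\zeta$, the $\mathcal D$-average regret of its randomised top-up exceeds that of the best network in $\mathcal N$ by at most*

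$$
\varepsilon+(1+B)\sqrt{\frac{2\log(2|\mathcal N|/\zeta)}{K}} .
$$

The proof is given at the end of Appendix A.

For a network stored at finite precision, $\log_2|\mathcal N|$ is the number of bits in its weights. The proposition does not say how to find the minimiser.

## 3. The Exponential Kihlstrom–Mirman Family

We now check that the constants of fit stay bounded as the risk aversion grows. Let the family consist of all losses $\nu(U(\mathbf 1)-U)$ with $U$ as in (1). We restrict $\rho$ to a compact interval of negative numbers, and allow $\alpha$, $a$ and $\nu$ to take any positive values.

Suppose that the market is complete, that $V:=\mathbb E\,\xi_T^2<\infty$, and that $\mathcal F_t$ is generated by the first $t$ of $T$ independent innovations with values in Polish spaces. The Black–Scholes market is an example.

Replace each innovation by its cell in a finite partition, and let $\mathcal E_t$ be generated by the first $t$ cells. By martingale convergence, the partitions can be chosen so that

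$$
\sum_t\mathbb E\,\big|w_t\xi_t-\mathbb E[w_t\xi_t\mid\mathcal E_t]\big|\le\varepsilon. \tag{12}
$$

Let $N$ be the total number of atoms of $\mathcal E_1,\dots,\mathcal E_T$. It does not depend on the preferences.

**Theorem 3.1 (The Whole Family).** *In this setting, let $\varepsilon\le1/13$. There is an explicit linear model that fits the whole family with constants $(\sqrt{nN},\,0,\,8\varepsilon)$, where*

$$
n=O\big(T^{12}V^3\varepsilon^{-16}\big).
$$

*The implied constant depends only on the consumption bounds and the range of $\rho$. With this model and the mixed sampler, Algorithm 1 has average expected regret at most $13\varepsilon$, for every sequence of investors in the family, whenever*

$$
K\ge TB(nN+1)/\varepsilon^3 .
$$

The proof is given in Appendix D.

We have not tried to reduce the exponents. The factor $N$ is exponential in $T$, and is the price of using a table even for a single investor. Passing from one investor to the unbounded family costs only the polynomial factor $n$.

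## 4. Sharpness of Our Results

The exponent $1/3$ in (11) is worse than the familiar $1/2$. This is a real cost of treating all preferences at once.

**Theorem 4.1 (Minimax Lower Bound).** *Let $\Lambda\ge1$, $R^2\ge2$ and $K\ge\Lambda R^2$, and consider either of the two cases of Section 1.2. There are a finite two-date market, a loss, a linear model and a finite set of laws $\mathbb P$ with the following properties.*

*(i) Under each law, $\mathbb M=\mathbb P$ is a sampler with constant $\Lambda$, and the model fits the loss with constants $(R,0,0)$.*

*(ii) Let a procedure know everything except the law, observe $K$ independent scenarios, and output any strategy. Under one of the laws, its expected regret is at least*

$$
\frac1{60}\Big(\frac{\Lambda R^2}{K}\Big)^{1/3}.
$$

The proof is given in Appendix E.

For small $\varepsilon$, the worst-case number of scenarios needed for regret $\varepsilon$ is therefore of order $\Lambda R^2/\varepsilon^3$, up to logarithms. Our last result shows that both the insurance and the top-up are needed.

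**Proposition 4.2.** *Let $T=1$, $U(c)=-e^{-\alpha c}$ and $\alpha\ge32$.*

*(i) There are two arbitrage-free markets, one of them incomplete, with the following property. Let a procedure observe $K\le e^{\alpha/8}/4$ scenarios, each drawn at its choice from $\mathbb P$ or from a given martingale measure $\mathbb Q$, together with the value of $\mathrm d\mathbb Q/\mathrm d\mathbb P$. If it outputs a self-financing position, then in one of the markets its expected shortfall in certainty equivalent, relative to the best position, is at least $1/16$.*

*(ii) There are two complete markets with $\Lambda=1$, a loss arising from $U$, and an affine model that fits it in both with constants $(1,0,0)$, with the following property. Let a procedure observe $K\le e^{\alpha/4}/2$ scenarios and output the model's consumption at some parameter, shifted by a constant and truncated to $[0,1]$. Then in one of the markets its expected regret is at least $1/48$.*

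The proof is given in Appendix F.

Part (i) uses the rare-event mechanism behind the lower bounds of [4, 5]. Part (ii) applies to every method that changes only the training loss, however the scale is chosen.

## 5. Conclusions

When consumption is bounded and risk can be insured, the difficulty of learning a family of optimal pensions is governed by the price of insurance and by the complexity of the optimal strategies. The size and curvature of the utility functions play no further role. We proved this for a forward stochastic gradient algorithm with a single step size, and showed that its rate for linear models is optimal up to a logarithm.

The change to existing methods is small. One adds a top-up to the output of the network, and trains on a loss that accounts for it. Two questions remain open here. The first is whether the logarithm in (11) can be removed. The second is whether gradient descent achieves the bound of Proposition 2.5 for networks that are far from linear.

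## Appendix A. Proofs of Theorem 2.1 and Proposition 2.5

Write $\ell_t=\ell(A^{(t)})$, so that $\ell_0=0$ and $\ell_T=\ell(A)$. Set $H_0=0$, $\beta_0=0$ and $\beta_{T+1}=1$.

The $j$-th coordinate of $A^{(t)}$ is $1$ for $t<j$, and is $A_j$ otherwise. Hence

$$
\hat A=\sum_{t=0}^T(\beta_{t+1}-\beta_t)\,A^{(t)},
$$

and this is a convex combination. Convexity and summation by parts give

$$
\ell(\hat A)\le\sum_{t=0}^T(\beta_{t+1}-\beta_t)\,\ell_t=\sum_{j=1}^T(1-\beta_j)(\ell_j-\ell_{j-1})=\sum_{j=1}^T\xi_j(1-\beta_j)(H_j-H_{j-1}). \tag{13}
$$

For $h\le H_j$ we have $1-\beta_j\le(1-e^{h-B})^+$. The $j$-th term of the last sum is therefore at most $\xi_jI_j$, where

$$
I_j=\int_{H_{j-1}}^{H_j}(1-e^{h-B})^+\,\mathrm dh .
$$

The variable $I_j$ is bounded and $\mathcal F_j$-measurable, so $\mathbb E[\xi_jI_j]=\mathbb E[\xi_TI_j]$. Moreover,

$$
\sum_jI_j=H_T\wedge B-\beta_T+e^{-B}.
$$

Since $\Xi e^{-B}=\varepsilon$, we obtain

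$$
\mathbb E\,\ell(\hat A)\le\mathbb E[\xi_T(H_T\wedge B)]-\mathbb E[\xi_T\beta_T]+\varepsilon. \tag{14}
$$

On the other hand, $Z(\hat A)\le Z(A)+\beta_T$. By (2),

$$
\operatorname{cost}(\hat A,v,G)\le\operatorname{cost}(A,v,G)+\mathbb E[\xi_T\beta_T].
$$

Adding this to (14) proves (4).

The martingale property also gives

$$
\mathbb E[\xi_T(H_T\wedge B)]=\mathbb E\sum_j\xi_j\,\big(H_j\wedge B-H_{j-1}\wedge B\big).
$$

The sum on the right is at most $\sum_j\xi_j(H_j-H_{j-1})=\ell(A)$. It is also at most $B\xi^*$. This proves (5). $\square$

**Proof of Proposition 2.5.** Given the scenario, the randomised top-up equals $A^{(t)}$ with probability $\beta_{t+1}-\beta_t$. Its expected loss over the lottery is the first sum in (13), and its expected price is the price of $\hat A$. Thus (4) and (5) hold without convexity.

Let $F$ be the mean of $Z(A)+H_T\wedge B$ under $\mathcal D\otimes\mathbb Q$. By (4), the average of $J$ at the randomised top-up of a network is at most $F+\varepsilon$. By (5), $F$ is at most the average of $J$ at the network itself.

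The sampled quantity lies in $[0,1+B]$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every network has sample mean within

$$
(1+B)\sqrt{\frac{\log(2|\mathcal N|/\zeta)}{2K}}
$$

of its value of $F$. The chosen network then minimises $F$ up to twice this amount. Subtracting the average of $J^*$ gives the result. $\square$

## Appendix B. Proof of Theorem 2.3

We first collect the properties of the surrogate.

**Lemma B.1.** *In every scenario the following hold.*

*(i) The function $\varphi$ is convex, non-increasing and $L$-Lipschitz in the maximum norm. Its subgradients have the form $-q$, with $q\ge0$ and $\|q\|_1\le L$.*

*(ii) If $c\in[0,1]^T$, then $m\varphi(c)\le\ell(c)$.*

*(iii) If $A_t=(c_t+\varepsilon)^+\wedge1$, then $m\varphi(c)\ge\min\{\ell(A),B\xi^*\}$.*

*Proof.* The loss is convex and non-increasing, and each coordinate of $(c+\lambda\mathbf 1)\wedge\mathbf 1$ is concave in $(c,\lambda)$. The objective in (7) is therefore jointly convex on a convex set, so $\varphi$ is convex.

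Suppose that $c'\ge c-d\mathbf 1$ with $d\ge0$, and that $\lambda$ is feasible for $c$. Then $\lambda+d$ is feasible for $c'$ and gives no larger value of $\ell$. Hence $\varphi(c')\le\varphi(c)+Ld$, which proves the rest of (i).

For (ii), take $\lambda=0$.

For (iii), let $\lambda$ be feasible. If $\lambda\le\varepsilon$, then $(c+\lambda\mathbf 1)\wedge\mathbf 1\le A$, so the objective is at least $\ell(A)/m$. If $\lambda>\varepsilon$, the objective is at least $L\varepsilon=\Lambda B$, and this is at least $B\xi^*/m$ by (6). $\square$

Now fix a step $k$. We condition on the past and on $\theta_k$, and drop the index $\theta_k$. Write $e=(\mathbf 1,1,0)$. Let $z=(c,v,G)$ be the triple in step 1, and let $z^\circ=(c^\circ,v^\circ,G^\circ)$ be the triple of Definition 2.2 at the current $x$.

**The surrogate bounds the regret.** We have $Z(A)\le\sum_tw_tc_t^++\varepsilon$, so

$$
\operatorname{cost}(A,v+\varepsilon,G)\le\varepsilon+v+\mathbb E\Big[\xi_T\Big(\sum_tw_tc_t^+-v-G\Big)^+\Big].
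$$

Theorem 2.1 and Lemma B.1(iii) now give

$$
r_k\le\mathbb E^{\mathbb M}f(z)-J^*+2\varepsilon. \tag{15}
$$

As a function of $c$, $f$ is Lipschitz in the maximum norm with constant $\Lambda+L\le2L$. Lemma B.1(ii) and Definition 2.2 therefore give

$$
\mathbb E^{\mathbb M}f(z^\circ)\le J^*+\eta+2L\delta. \tag{16}
$$

**The size of the gradient.** Put $y=\xi_T/m$, so that $y\le\Lambda$. Let $\chi$ be the indicator of $\sum_tw_tc_t^+>v+G$, and let $\chi_t$ be the indicator of $c_t>0$. At ties, any values in $[0,1]$ may be used. Let $-q$ be the chosen subgradient of $\varphi$ at $c$. Then $g=g'+g''$, where, in the coordinates $(x,s)$,

$$
g'=(\nabla v,\,1)+y\chi\Big(\sum_tw_t\chi_t\nabla c_t-\nabla v-\nabla G,\ \sum_tw_t\chi_t-1\Big),\qquad
g''=-\sum_tq_t\,(\nabla c_t,\,1).
$$

By (9),

$$
\|g'\|^2\le4+2y^2\big(9+2\|\nabla G\|^2\big).
$$

For any $Y\ge0$ we have $\mathbb E^{\mathbb M}[y^2Y]\le\Lambda\,\mathbb E[\xi_TY]$. Hence

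$$
\mathbb E^{\mathbb M}\|g'\|^2\le4+22\Lambda\Xi\le26\Lambda\Xi,\qquad \|g''\|^2\le2\|q\|_1^2\le2L\|q\|_1. \tag{17}
$$

**The margin.** We compare the iterate with $(x^\circ,\varepsilon)$, which pays slightly more than it needs to. The $s$-coordinate $g_s$ of $g$ satisfies $g_s\le1-\|q\|_1$. Let $\partial f$ be the subgradient of $f$ at $z$ from which $g$ was computed. By the chain rule and the convexity of $f$,

$$
\begin{aligned}
\big\langle g,\,(x,s)-(x^\circ,\varepsilon)\big\rangle
&=\langle\partial f,\,z-z^\circ-\varepsilon e\rangle\\
&=\langle\partial f,\,z-z^\circ\rangle-\varepsilon g_s\\
&\ge f(z)-f(z^\circ)-\varepsilon+\varepsilon\|q\|_1 .
\end{aligned}\tag{18}
$$

**The descent step.** Let $\Delta_k$ be the squared distance from the iterate at step $k$ to $(x^\circ,\varepsilon)$. Projection does not increase this distance, and $\|g\|^2\le2\|g'\|^2+2\|g''\|^2$. Thus

$$
\big\langle g,\,(x,s)-(x^\circ,\varepsilon)\big\rangle\le\frac{\Delta_k-\Delta_{k+1}}{2\gamma}+\gamma\|g'\|^2+\gamma\|g''\|^2 .
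$$

By (17) and the choice $\gamma=\varepsilon/(2L)$, we have $\gamma\|g''\|^2\le\varepsilon\|q\|_1$. This cancels against the last term of (18), leaving

$$
f(z)-f(z^\circ)\le\frac{\Delta_k-\Delta_{k+1}}{2\gamma}+\gamma\|g'\|^2+\varepsilon. \tag{19}
$$

The gradient of the loss has now disappeared from the bound.

Take expectations in (19), average over $k$, and use (16) and (17). Since $\Delta_1\le R^2+1$, $\gamma=\varepsilon^2/(2\Lambda B)$ and $B\ge1$, we find

$$
\frac1K\sum_{k=1}^K\mathbb E\big[\mathbb E^{\mathbb M}f(z)-J^*\big]\le\eta+2L\delta+\varepsilon+13\,\Xi\varepsilon^2+\frac{\Lambda B(R^2+1)}{\varepsilon^2K}. \tag{20}
$$

Together with (15), this is (10).

If the model is affine, then the average of $\mathbb E^{\mathbb M}f(z)-J^*$ over $\theta$ is a convex function of $(x,s)$. For independent draws of $\theta_k$, Jensen's inequality transfers (20) to the averaged parameters. Applying (15) to those parameters completes the proof. $\square$

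## Appendix C. Proof of Corollary 2.4

Fix a member $(\ell,b)$ and the current parameters. Let $S_0$ be the strategy $(0,0,0)$. It has cost $0$, and its regret for $\nu_0\ell$ is at most $\varepsilon$. Let $S_n$ be the given strategy at the top of the ladder. For $0<j<n$, let $S_j$ be the strategy that Algorithm 1 would offer for $\nu_j\ell$.

Let $r^{(j)}$ be the regret of $S_j$ for $\nu_j\ell$. Let $b^{(j)}$ be its evaluated cost, which is exact for $j=0$ and $j=n$. Since $b^{(0)}\le b\le b^{(n)}$, bisection finds an index $j$ with $b^{(j)}\le b\le b^{(j+1)}$ in at most $\lceil\log_2n\rceil$ evaluations. No monotonicity is needed for this.

Choose $p\in[0,1]$ with $(1-p)b^{(j)}+pb^{(j+1)}=b$, and offer the mixture $(1-p)S_j+pS_{j+1}$. By convexity of (2), it costs at most $b+\varepsilon$.

Costs are non-negative, so

$$
J^*_{\nu_{j+1}\ell}\le(1+\varepsilon)J^*_{\nu_j\ell}\le J^*_{\nu_j\ell}+\varepsilon .
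$$

Also $J_{\nu_j\ell}\le J_{\nu_{j+1}\ell}$. Let $C$ be the plan of the mixture, and put $r=(1-p)r^{(j)}+pr^{(j+1)}$. Then

$$
b-\varepsilon+\nu_j\,\mathbb E\,\ell(C)\le(1-p)J_{\nu_j\ell}(S_j)+pJ_{\nu_j\ell}(S_{j+1})\le J^*_{\nu_j\ell}+\varepsilon+r .
$$

Every strategy with expected loss at most $\mathbb E\,\ell(C)$ therefore costs at least $b-d$, where $d=2\varepsilon+r$.

Now take the gradient step on $\nu_{j+1}\ell$ with probability $p$, and on $\nu_j\ell$ otherwise. Regrets are non-negative, and those at the two ends of the ladder are at most $\varepsilon$. Hence $\mathbb E\,r\le\mathbb E\,r_k+\varepsilon$. Theorem 2.3 allows this adaptive choice of $\theta_k$, and the result follows. $\square$

**Remark C.1 (Ladders for the preferences (1)).** Let the market be complete, with $V=\mathbb E\,\xi_T^2<\infty$. Put $\sigma=\min_t(-\partial_t\ell(\mathbf 1))>0$. Convexity gives $\ell(c)\ge\sigma\sum_t(1-c_t)$, so

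$$
J^*_{\nu\ell}\ge\mathbb E\sum_t\min\{w_t\xi_t,\nu\sigma\}\ge\mathbb E^{\mathbb Q}Z(\mathbf 1)-\mathbb E(\xi^*-\nu\sigma)^+\ge\mathbb E^{\mathbb Q}Z(\mathbf 1)-\frac V{\nu\sigma}.
$$

The last step uses $(x-z)^+\le x^2/(4z)$ and Doob's $L^2$ inequality. The plan $\mathbf 1$ thus has regret at most $\varepsilon$ once $\nu\ge V/(\sigma\varepsilon)$.

The ladder need therefore only span a ratio of $V\ell(0)/(\sigma\varepsilon^2)$. In the notation of Appendix D, formula (21) gives

$$
\log\frac{\ell(0)}\sigma\le\alpha T\big(\bar g+|u(1)|\big)+\log\frac{T\bar g}{\kappa\bar p_T}.
$$

With the other parameters fixed, $n$ grows at most linearly in $\alpha$.

## Appendix D. Proof of Theorem 3.1

Put $M=2V/\varepsilon^2$.

**Lemma D.1.** *The family can be divided into $n=O(T^{12}V^3\varepsilon^{-16})$ types, such that any two losses $\ell,\ell'$ of the same type satisfy*

$$
\ell((c+\varepsilon\mathbf 1)\wedge\mathbf 1)\le\ell'(c)+\varepsilon\qquad\text{whenever }\ell'(c)\le M .
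$$

*Proof.* Let $g_\rho(c)=u(1)-u(c)$, which does not depend on $a$. There are constants $\kappa,\bar g>0$, uniform in $\rho$, such that $g_\rho'\le-\kappa$ and $0\le g_\rho\le\bar g$. Also, $g_\rho$ is uniformly Lipschitz in $\rho$. We can write

$$
\ell(c)=\sum_t\psi_t(D_t(c)),\qquad D_t(c)=\sum_{j\le t}g_\rho(c_j),\qquad\psi_t(y)=\nu\bar p_t\,e^{-\alpha tu(1)}(e^{\alpha y}-1). \tag{21}
$$

Cut the range of $\rho$ into $O(1/\varepsilon)$ intervals, on each of which $g_\rho$ varies by at most $\kappa\varepsilon/2$. The *type* of $\ell$ records its interval and the answers to all questions of the form

$$
\text{is }\ \psi_t(y)\ge z\,?
$$

Here $t\le T$, $y$ is a multiple of $\kappa\varepsilon/2$ in $[0,T\bar g]$, and $z$ is a multiple of $\varepsilon/T$ in $[0,M+1]$.

There are $Q=O(T^3V\varepsilon^{-4})$ questions. Each is a polynomial inequality of degree at most $\Delta=O(T/\varepsilon)$ in the three variables $\nu$, $e^{-\alpha u(1)}$ and $e^{\alpha\kappa\varepsilon/2}$. By Warren's theorem [23], in the form given in [24], $Q\ge3$ polynomials of degree at most $\Delta$ in three real variables have at most $(8e\Delta Q/3)^3$ sign patterns in $\{-,0,+\}^Q$. This gives the stated number of types.

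Let $\ell$ and $\ell'$ have the same type, and suppose that $\ell'(c)\le M$. Primes denote the quantities belonging to $\ell'$. Write $\tilde c=(c+\varepsilon\mathbf 1)\wedge\mathbf 1$. For each $j$,

$$
g_\rho(\tilde c_j)\le(g_\rho(c_j)-\kappa\varepsilon)^+\le(g_{\rho'}(c_j)-\kappa\varepsilon/2)^+ .
$$

Summing gives $D_t(\tilde c)\le(D_t'(c)-\kappa\varepsilon/2)^+$. There is therefore a multiple $y$ of $\kappa\varepsilon/2$ with $D_t(\tilde c)\le y\le D_t'(c)$.

We have $\psi'_t(y)\le\ell'(c)\le M$. Let $z$ be the least multiple of $\varepsilon/T$ that is strictly larger than $\psi'_t(y)$. The two losses answer the question $(t,y,z)$ in the same way, so

$$
\psi_t(D_t(\tilde c))\le\psi_t(y)<z\le\psi'_t(D_t'(c))+\varepsilon/T .
$$

Summing over $t$ proves the lemma. $\square$

**Transferring a plan within a type.** Let $C$ be a plan with $J_{\ell'}(C)\le2$. Let $C^\dagger$ follow $C$ until the first date $t$ with $\ell'(C^{(t)})>M$, and pay $1$ from that date. Then

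$$
\ell'(C^\dagger)\le\min\{M,\ell'(C)\}.
$$

The switch occurs only if $\ell'(C)>M$. By Markov's inequality this has $\mathbb P$-probability at most $2/M$. By the Cauchy–Schwarz inequality it has $\mathbb Q$-probability at most $\sqrt{2V/M}=\varepsilon$.

Put $\mathcal TC=(C^\dagger+\varepsilon\mathbf 1)\wedge\mathbf 1$. Its price exceeds that of $C$ by at most $2\varepsilon$. By Lemma D.1, every $\ell$ of the same type as $\ell'$ satisfies

$$
J_\ell(\mathcal TC)\le J_{\ell'}(C)+3\varepsilon. \tag{22}
$$

Taking the infimum over $C$, and exchanging the roles of the two losses, gives $|J^*_\ell-J^*_{\ell'}|\le3\varepsilon$.

**Passing to the table.** For a plan $C$, let $\tilde C_t=\mathbb E[C_t\mid\mathcal E_t]$. The innovations are independent, so $\tilde C=\mathbb E[C\mid\mathcal E_T]$. By Jensen's inequality, $\mathbb E\,\ell'(\tilde C)\le\mathbb E\,\ell'(C)$ for every loss $\ell'$. The price of $\tilde C$ is

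$$
\sum_t\mathbb E\big[\,\mathbb E[w_t\xi_t\mid\mathcal E_t]\,C_t\big],
$$

which by (12) exceeds the price of $C$ by at most $\varepsilon$.

For each type, choose a representative $\ell'$. By the last paragraph, there is an $(\mathcal E_t)$-adapted plan $\tilde C$ with

$$
J_{\ell'}(\tilde C)\le J^*_{\ell'}+2\varepsilon\le2 .
$$

The plan $\mathcal T\tilde C$ is also $(\mathcal E_t)$-adapted, and it depends only on the representative. By (22), its regret is at most $8\varepsilon$ for every loss of that type.

The model has one parameter for each type, date $t$ and atom of $\mathcal E_t$. It returns the relevant parameter as $c_t$, and sets $v=G=0$. It satisfies (9), and it can be written down without knowing any optimal plan.

The plans $\mathcal T\tilde C$ define a parameter $x^\circ$ with $nN$ coordinates in $[0,1]$. The model therefore fits with constants $(\sqrt{nN},0,8\varepsilon)$. The last assertion of the theorem follows from (10), with $\Xi=1$ and $\Lambda=T$. $\square$

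## Appendix E. Proof of Theorem 4.1

**The market.** Put

$$
d=\lfloor R^2\rfloor-1,\qquad M=\big\lceil(2K/(\Lambda d))^{1/3}\big\rceil,\qquad h=1/M,\qquad n=dM^3 .
$$

Then $d\ge R^2/3$, $M\ge2$ and $K\le\Lambda n/2$.

The scenarios are pairs $(i,y)$. They consist of an idle state $(0,0)$ and the states with $1\le i\le n$ and $y\in\{0,1\}$. The index $i$ is revealed at date 1, and $y$ is revealed at date 2. In the idle state, $w=(0,0)$. In the other states, $w=(1/2,\,y/2)$.

Divide $\{1,\dots,n\}$ into $dM^2$ blocks of size $M$. A *marking* $\sigma\in\{0,1\}^n$ has exactly one entry equal to $1$ in each block. The law $\mathbb P_\sigma$ gives mass $1/(2\Lambda n)$ to each state $(i,\sigma_i)$, and gives the remaining mass to the idle state.

Let $\xi^0$ equal $\Lambda/(2\Lambda-1)$ in the idle state and $\Lambda$ elsewhere. It has mean $1$ under every $\mathbb P_\sigma$, and it is at most $\Lambda$. In the complete case we take $\xi_1=\xi_2=\xi^0$. Under expected shortfall we take $\xi\equiv\Lambda$. In both cases $\mathcal G=\{0\}$, and $\mathbb P_\sigma$ is a sampler with constant $\Lambda$. Also, in both cases,

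$$
\operatorname{cost}(C,v,0)\ge\mathbb E[\xi^0Z(C)],
$$

with equality at $v=0$.

**The loss.** Let $\ell(c)=\Lambda\,(1-c_1/h-c_2)^+$. A small early payment is then as good as a large late one. Write $C_1(i)$ for the first payment, and $C_2(i)$ for the second payment in state $(i,\sigma_i)$. Every strategy satisfies

$$
\begin{aligned}
4n\,J_\ell&\ge\sum_{i=1}^n\Big[C_1(i)+\sigma_iC_2(i)+2\big(1-C_1(i)/h-C_2(i)\big)^+\Big]\\
&\ge\sum_{i=1}^n\Big[C_1(i)+\sigma_i\big(1-C_1(i)/h\big)^+\Big].
\end{aligned}\tag{23}
$$

The $i$-th term of the last sum is at least $h\sigma_i$. Equality holds throughout for $v=0$ and the plan $C_1(i)=h\sigma_i$, $C_2=1-y$, with $C_1=0$ in the idle state. This strategy is therefore optimal.

**The model.** Let $c_1=x_i$ for $i\ge1$, and $c_1=0$ in the idle state. Let $c_2=x_0(1-y)$ and $v=G=0$. This model satisfies (9). It produces the optimal strategy at a parameter of squared norm

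$$
1+dM^2h^2=1+d\le R^2 .
$$

This proves (i).

**The lower bound.** Draw $\sigma$ uniformly. Condition on the sample and on any randomness used by the procedure. Consider a block whose marked index has not been sampled, and let $u\le M$ be its number of unsampled indices. All markings that are consistent with the sample have the same likelihood. Each unsampled index in the block is therefore marked with probability $1/u\ge h$.

The conditional mean of the corresponding term in (23) is at least

$$
C_1(i)+h\big(1-C_1(i)/h\big)^+\ge h .
$$

The block thus contributes at least $uh$ in conditional mean, whereas it contributes $h$ at the optimum. Every other block contributes at least its optimal value.

The number $u-1$ counts the unmarked indices of the block that were missed along with the marked one. Two given indices are both missed with probability at least $1-K/(\Lambda n)\ge1/2$. The expected excess of each block is therefore at least $h(M-1)/2$. There are $n/M$ blocks, so the expected regret is at least

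$$
\frac1{4n}\cdot\frac nM\cdot\frac{h(M-1)}2\ge\frac h{16}.
$$

Finally, $K\ge\Lambda d$ gives

$$
M\le(1+2^{1/3})\Big(\frac K{\Lambda d}\Big)^{1/3}\le(1+2^{1/3})\,3^{1/3}\Big(\frac K{\Lambda R^2}\Big)^{1/3}.
$$

Since $16\,(1+2^{1/3})\,3^{1/3}<60$, the bound in (ii) holds on average over $\sigma$, and hence for some $\sigma$. $\square$

## Appendix F. Proof of Proposition 4.2

**Part (i).** The investor has wealth $1/2$, and holds $\pi\in[-1/2,1/2]$ units of an asset with excess return $Y=\pm1$. Consumption is $1/2+\pi Y$.

In the first market, $\mathbb P(Y=-1)=e^{-\alpha}$ and $\mathbb Q(Y=-1)=1/2$. For the second market, put $q=2e^{-\alpha/8}$. Multiply both measures by $1-q$, and add two new states, with $Y=1$ and $Y=-1$, each of mass $q/2$ under both measures.

The likelihood ratio on the old states is unchanged. The observations in the two markets can therefore be coupled so that they agree with probability at least $1-Kq\ge1/2$.

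In the first market, the position $1/2$ has certainty equivalent at least $1-(\log2)/\alpha\ge7/8$. By Jensen's inequality, the position $\pi$ has certainty equivalent at most $1/2+\pi^+$. It falls short of the best position by at least $3/8-\pi^+$.

In the second market, the position $0$ has certainty equivalent $1/2$. Since $\mathbb P(Y=-1)\ge e^{-\alpha/8}$, the position $\pi$ has certainty equivalent at most $5/8-\pi$. It falls short of the best position by at least $(\pi-1/8)^+$.

For any $\pi$, these two amounts sum to at least $1/4$. By the coupling, the sum of their expectations is at least $1/8$, so one of them is at least $1/16$.

**Part (ii).** Let $\Omega=\{0,+,-\}$ and $w_1=\xi_1=1$. The law $\mathbb P_\pm$ gives mass $p=e^{-\alpha/4}$ to the state $\pm$, and the remaining mass to the state $0$. Let

$$
\ell(c)=\frac{e^{-\alpha(c-1/2)}-e^{-\alpha/2}}{\alpha}.
$$

The optimal plan is the constant $1/2$. The regret of a plan is $\mathbb E\,\phi(C)$, where

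$$
\phi(c)=c-\frac12+\frac{e^{-\alpha(c-1/2)}-1}{\alpha}\ \ge0 .
$$

The model $c(0)=1/2$, $c(\pm)=\pm x/2$ fits with constants $(1,0,0)$ under each law.

Consider the output $c+s$, truncated to $[0,1]$. If $s\ge1/8$, then under both laws the state $0$ contributes a regret of at least

$$
(1-p)\Big(\frac18-\frac1\alpha\Big)\ge\frac1{12}.
$$

If $s<1/8$, then one of the states $\pm$ is paid less than $1/8$. Under the corresponding law, the regret is at least

$$
p\Big(\frac{e^{3\alpha/8}}{\alpha}-1\Big)\ge1 .
$$

In either case, the regrets under the two laws sum to at least $1/12$.

With probability at least $1-Kp\ge1/2$, the sample contains only the state $0$. On this event the output has the same distribution under both laws. One of the two expected regrets is therefore at least $1/48$. $\square$
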